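# $L_1$-Testing on Hypergrids by Counting Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berman, Raskhodnikova and Yaroslavtsev proved that monotonicity of functions $f\colon[n]^d\to[0,1]$ can be tested with respect to the $L_1$ distance in time $O(\frac d\varepsilon\log\frac d\varepsilon)$, nonadaptively and with one-sided error. We give a short, self-contained proof of this theorem. Our tester only compares the values on independent random pairs of points. Its analysis rests on one observation: the misplaced bits of a Boolean string form nested pairs, and a pair of length $k$ accounts for $k$ violations of its own. This count replaces both Levin's work investment strategy and the sampling lemma for lines used in the original proof. By the same plan, we reprove their $O(d/\varepsilon)$ bound for the Lipschitz property without using matchings.

## 1 Introduction

A property tester inspects a few entries of a large dataset and decides whether the data has a given property or is far from having it. For real-valued data, it is natural to measure "far" by the total amount by which the entries must change. Berman, Raskhodnikova and Yaroslavtsev [3] developed this model. They showed that the cost of testing whether a $d$-dimensional array is sorted does not depend on the side length of the array. The purpose of this paper is to simplify the proof of that result.

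**$L_1$-testing.** Let $[n]=\{1,\dots,n\}$ and $\|f\|_1=\sum_x|f(x)|$. For a function $f\colon[n]^d\to[0,1]$ and a set $\mathcal P$ of such functions, write $L_1(f,\mathcal P)=\inf_{g\in\mathcal P}\|f-g\|_1$. We call $f$ *$\varepsilon$-far* from $\mathcal P$ if $L_1(f,\mathcal P)\ge\varepsilon n^d$.

**Definition 1.1.** A *one-sided error $L_1$-tester* for $\mathcal P$ is a randomized algorithm that queries values of $f$, never rejects a function in $\mathcal P$, and rejects every $\varepsilon$-far function with probability at least $2/3$. It is *nonadaptive* if its queries do not depend on the answers.

As in the time bounds of [3], drawing a random point, making a query, and an arithmetic operation or comparison each have unit cost. Logarithms are base 2, and inside $O(\cdot)$ they are taken to be at least 1.

**Previous work.** Dodis et al. [7] gave two monotonicity testers for Boolean functions on $[n]^d$. The first compares random pairs and makes $O(\frac d\varepsilon\log n)$ queries. The second draws uniform samples from random axis-parallel lines and makes $O(\frac d\varepsilon\log^2\frac d\varepsilon)$ queries. It chooses the sample sizes by Levin's work investment strategy [13]. The proof in [3] sharpens that strategy, quotes the dimension reduction and the line sampling lemma of [7], and passes to real values by thresholding.

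Another way to remove the dependence on $n$ is to shrink the domain to side length $\mathrm{poly}(d/\varepsilon)$. Black, Chakrabarty and Seshadhri [4] proved such a domain reduction theorem, and Harms and Yoshida [11] found a simpler substitute. Either reduction must be followed by a full analysis of a tester on the smaller grid. A much more involved argument gives a Boolean tester with $\varepsilon^{-2}d^{1/2+o(1)}$ queries [5], which is better in $d$ and worse in $\varepsilon$.

### 1.1 Our Results

#### 1.1.1 Monotonicity

A function on $[n]^d$ is *monotone* if it is nondecreasing in every coordinate. We give a new proof of the following theorem.

**Theorem 1.2** ([3, Theorem 1.3]). *For all $n,d\in\mathbb N$ and $\varepsilon\in(0,1)$, monotonicity of functions $f\colon[n]^d\to[0,1]$ has a nonadaptive one-sided error $L_1$-tester that runs in time $O(\frac d\varepsilon\log\frac d\varepsilon)$.*

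Our tester makes at most $2\lceil 9d/\varepsilon\rceil\log(8d/\varepsilon)$ queries.

**Removing the work investment strategy.** Suppose a Boolean line has relative distance $\gamma$ from monotone. A uniform sample of $q\ll1/\gamma$ points may reveal a violation with probability only about $(q\gamma)^2$. A tester that uses such samples has to guess $\gamma$ for each line, and the work investment strategy organizes these guesses.

We use pairs instead, and bound the rejection probability on a line from below by an *affine* function of $\gamma$. The bounds for different lines can then be added. The tester also has no sample to search for violations, so its running time is immediate, even for real values. Table 1.1 compares the two proofs.

| Step | Proof in [3] | This proof |
|---|---|---|
| From real to Boolean values | Integral formula for the distance | Only its easy direction |
| From the grid to lines | Quoted from [7] | Triangle inequality (Lemma 2.1) |
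| A single line | Sampling lemma quoted from [7] | Counting pairs (Lemma 2.2) |
| Combining the lines | Improved work investment strategy | Addition |

*Table 1.1: The ingredients of the two proofs of Theorem 1.2.*

**Origins of the ideas.** Thresholding is from [3]. Sorting along lines goes back to Goldreich et al. [10] and Dodis et al. [7]. Ferreira Pinto [9] uses a closely related rearrangement argument for directed Poincaré inequalities, and we claim no novelty for Lemma 2.1.

Sampling pairs at geometric scales is standard [8, 7, 5]. So is the fact that a point between the ends of a violated pair is in violation with one of them [8]. The nested pairs in Lemma 2.2 are the exchanges made by Hoare's partition procedure [12]. The sets of violations we attach to them are the diagonal hooks of a Young diagram, under the usual correspondence between inversions and cells (see [1]).

Our contribution is to use this nesting to show directly that the largest $O(\log\frac d\varepsilon)$ scales suffice.

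#### 1.1.2 The $c$-Lipschitz property

A function $f$ on $[n]^d$ is *$c$-Lipschitz* if $|f(x)-f(y)|\le c\|x-y\|_1$ for all $x,y$. The same plan proves the companion theorem for this property.

**Theorem 1.3** ([3, Theorem 1.5]). *For all $n,d\in\mathbb N$ and $\varepsilon,c\in(0,1)$, the $c$-Lipschitz property of functions $f\colon[n]^d\to[0,1]$ has a nonadaptive one-sided error $L_1$-tester that runs in time $O(d/\varepsilon)$.*

Here the tester is essentially that of [3]. Its original analysis expresses the distance as a maximum weight matching, using Hall's theorem, and extends the dimension reduction of Awasthi et al. [2] by rounding. We replace these steps with McShane's extension formula [14] and a Euclidean projection.

Section 2 contains the whole proof of Theorem 1.2, and Section 3 proves Theorem 1.3. Neither uses any result from the testing literature.

## 2 $L_1$-Testing Monotonicity

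### 2.1 The Tester

Let $\mathcal M$ be the set of monotone functions $[n]^d\to[0,1]$, and let $e^i$ be the $i$th unit vector. A *line* along dimension $i$ is obtained by fixing all coordinates except the $i$th. The set $\mathcal L$ of all lines has size $dn^{d-1}$. We regard the restriction $f|_\ell$ to a line as a function on $[n]$.

A *pair of length $k\ge1$* consists of two grid points $x$ and $y=x+ke^i$. It is *violated* by $f$ if $f(x)>f(y)$. Let $V_s(f)$ be the number of violated pairs of length at most $s$. Each pair lies on exactly one line, so $V_s(f)=\sum_{\ell\in\mathcal L}V_s(f|_\ell)$.

Set $m=\frac{\varepsilon n}{4d}$. The set $S$ of *scales* consists of the nonzero numbers among
$$\lfloor n/2^j\rfloor,\qquad j=0,1,\dots,\lfloor\log(4d/\varepsilon)\rfloor .$$
Thus $|S|\le\log(8d/\varepsilon)$, and
$$\text{for every integer }k\in[m,n]\text{ there is }s\in S\text{ with }k\le s<2k. \tag{1}$$
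Indeed, take $j$ with $n/2^{j+1}<k\le n/2^j$, and note that $2^j\le n/m=4d/\varepsilon$.

> **Algorithm 1: Monotonicity tester.**
>
> **input:** $n,d,\varepsilon$ and query access to $f\colon[n]^d\to[0,1]$.
>
> 1. For each $s\in S$, run the following trial $\lceil 9d/\varepsilon\rceil$ times, independently.
>    - Choose $(x,i,k)\in[n]^d\times[d]\times[s]$ uniformly, and let $y=x+ke^i$.
>    - If $y\in[n]^d$ and $f(x)>f(y)$, **reject**.
> 2. If no trial rejects, **accept**.

Every pair of length at most $s$ arises from exactly one triple $(x,i,k)$. Hence a trial at scale $s$ rejects with probability
$$p_s(f)=\frac{V_s(f)}{d\,n^d\,s}. \tag{2}$$

### 2.2 Dimension Reduction

For $h\colon[n]\to\{0,1\}$, let $\sigma h$ be the string $h$ sorted in nondecreasing order.

**Lemma 2.1.** *Every $f\colon[n]^d\to\{0,1\}$ satisfies*
$$L_1(f,\mathcal M)\le\sum_{\ell\in\mathcal L}\big\|f|_\ell-\sigma(f|_\ell)\big\|_1 .$$

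*Proof.* A sorted string is determined by its number of ones. Therefore

- (a) if $u\le v$ pointwise, then $\sigma u\le\sigma v$;
- (b) $\|\sigma u-\sigma v\|_1=\big|\,\|u\|_1-\|v\|_1\big|\le\|u-v\|_1$.

Let $\sigma_i$ sort every line along dimension $i$. Put $f_0=f$ and $f_i=\sigma_if_{i-1}$. By (a), applied to adjacent parallel lines, $\sigma_i$ preserves monotonicity in each other coordinate. So $f_d$ is monotone. By (b),
$$\|f-f_i\|_1\le\|f-\sigma_if\|_1+\|\sigma_if-\sigma_if_{i-1}\|_1\le\|f-\sigma_if\|_1+\|f-f_{i-1}\|_1. \tag{3}$$
Hence $\|f-f_d\|_1\le\sum_{i=1}^d\|f-\sigma_if\|_1$, which is the sum in the statement. □

### 2.3 Violated Pairs on a Line

**Lemma 2.2** (Nested pairs). *Every $h\colon[n]\to\{0,1\}$ satisfies*
$$\|h-\sigma h\|_1\le2m+4\sum_{s\in S}\frac{V_s(h)}s .$$

*Proof.* Suppose $h$ has $\theta$ zeros. Sorting changes the ones among the first $\theta$ positions and the zeros among the remaining positions. There are equally many of each, say $r$, so $\|h-\sigma h\|_1=2r$. List these positions as
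$$a_1<\dots<a_r<b_r<\dots<b_1,\qquad h(a_j)=1,\quad h(b_j)=0,$$
and let $k_j=b_j-a_j$.

Each $z$ with $a_j<z\le b_j$ gives a violated pair: $(a_j,z)$ if $h(z)=0$, and $(z,b_j)$ if $h(z)=1$. This defines a set $H_j$ of $k_j$ violated pairs, each of length at most $k_j$. The sets $H_j$ are disjoint. Indeed, every pair in $H_j$ contains $a_j$ or $b_j$, whereas the pairs in later sets lie strictly between $a_j$ and $b_j$.

The lengths $k_j$ are distinct positive integers, so at most $m$ of them are smaller than $m$. For each of the others, (1) gives a scale $s$ with $k_j\le s<2k_j$, and $H_j$ contributes $k_j/s>1/2$ to $V_s(h)/s$. Thus $\sum_{s\in S}V_s(h)/s\ge(r-m)/2$, which rearranges to the claim. □

### 2.4 Analysis of Algorithm 1

*Proof of Theorem 1.2.* Algorithm 1 is nonadaptive and never rejects a monotone function. It runs at most $\lceil9d/\varepsilon\rceil\log(8d/\varepsilon)$ trials, each taking constant time and at most two queries. We show that every $f$ that is $\varepsilon$-far from $\mathcal M$ satisfies
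$$\sum_{s\in S}p_s(f)\ge\frac\varepsilon{8d}. \tag{4}$$
This suffices, because such an $f$ is then accepted with probability
$$\prod_{s\in S}(1-p_s(f))^{\lceil9d/\varepsilon\rceil}\le e^{-9/8}<\tfrac13 .$$

First let $f$ be Boolean. Add Lemma 2.2 over all $dn^{d-1}$ lines. By Lemma 2.1 and (2),
$$\varepsilon n^d\le L_1(f,\mathcal M)\le2m\,dn^{d-1}+4\sum_{s\in S}\frac{V_s(f)}s=\frac{\varepsilon n^d}2+4dn^d\sum_{s\in S}p_s(f),$$
which gives (4).

For general $f$ and $t\in(0,1]$, let $f_{(t)}$ be the indicator function of $\{x:f(x)\ge t\}$, so that $f=\int_0^1f_{(t)}\,dt$. For each of the finitely many distinct functions $f_{(t)}$, fix a closest $g_t\in\mathcal M$. Then $g=\int_0^1g_t\,dt$ belongs to $\mathcal M$, and
$$\varepsilon n^d\le\|f-g\|_1\le\int_0^1L_1(f_{(t)},\mathcal M)\,dt .$$
So some $f_{(t)}$ is $\varepsilon$-far from $\mathcal M$ and satisfies (4). Every pair violated by $f_{(t)}$ is violated by $f$, so $f$ satisfies (4) as well. □

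## 3 $L_1$-Testing the Lipschitz Property

Let $\mathcal Lip$ be the set of $c$-Lipschitz functions $[n]^d\to[0,1]$. We assume $n\ge2$, since otherwise every function belongs to $\mathcal Lip$.

In this section, a pair $(x,y)$ of length $k$ is *violated* if $|f(x)-f(y)|>ck$, and $W(f)$ denotes the number of violated pairs. The values of $f$ lie in $[0,1]$, so every violated pair has length at most
$$s=\min\{n-1,\lfloor1/c\rfloor\}\ge1 .$$
The tester runs $\lceil9d/\varepsilon\rceil$ trials of Algorithm 1 at this single scale, with the new meaning of violation.

### 3.1 Dimension Reduction

Let $K\subseteq\mathbb R^n$ be the set of all real-valued $c$-Lipschitz functions on $[n]$. It is closed and convex, and it is preserved by pointwise minima, pointwise maxima and addition of constants. In place of sorting, we use the Euclidean projection $\pi$ onto $K$. Its optimality condition is
$$\langle u-\pi u,\;g-\pi u\rangle\le0\qquad\text{for all }g\in K. \tag{5}$$
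Part (a) of the next lemma is the standard comparison argument for variational inequalities. The step from (a) to (b) is due to Crandall and Tartar [6].

**Lemma 3.1.** *For all $u,v\in\mathbb R^n$:* (a) *if $u\le v$, then $\pi u\le\pi v$;* (b) *$\|\pi u-\pi v\|_1\le\|u-v\|_1$.*

*Proof.* (a) Let $w=\max(\pi u-\pi v,0)$. Both $\pi u-w=\min(\pi u,\pi v)$ and $\pi v+w=\max(\pi u,\pi v)$ lie in $K$. By (5), $\langle\pi u-u,w\rangle\le0$ and $\langle v-\pi v,w\rangle\le0$. Adding these gives
$$\|w\|_2^2=\langle\pi u-\pi v,w\rangle\le\langle u-v,w\rangle\le0,$$
so $w=0$.

(b) Taking $g=\pi u\pm\mathbf 1$ in (5) shows that $\pi$ preserves the sum of the entries. By (a), both $\pi u$ and $\pi v$ lie between $\pi(\min(u,v))$ and $\pi(\max(u,v))$. The sums of these last two vectors differ by $\|u-v\|_1$. □

**Lemma 3.2.** *Every $f\colon[n]^d\to[0,1]$ satisfies*
$$L_1(f,\mathcal Lip)\le\sum_{\ell\in\mathcal L}\big\|f|_\ell-\pi(f|_\ell)\big\|_1 .$$

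*Proof.* Since $K$ is invariant under adding constants, $\pi$ commutes with adding constants. So by Lemma 3.1(a), $v-c\le u\le v+c$ implies $\pi v-c\le\pi u\le\pi v+c$.

Let $\pi_i$ apply $\pi$ to every line along dimension $i$. The implication above, applied to adjacent parallel lines, shows that $\pi_i$ preserves the Lipschitz condition in each other coordinate. Hence $g=\pi_d\cdots\pi_1f$ is $c$-Lipschitz.

By Lemma 3.1(b), calculation (3) holds with $\pi_i$ in place of $\sigma_i$, so $\|f-g\|_1\le\sum_i\|f-\pi_if\|_1$. Truncating $g$ to $[0,1]$ keeps it $c$-Lipschitz and does not increase its distance from $f$. □

### 3.2 Violated Pairs on a Line

**Lemma 3.3.** *Every $h\colon[n]\to[0,1]$ satisfies $\|h-\pi h\|_1\le8W(h)/s$.*

*Proof.* Let $D(x)$ be the number of violated pairs containing $x$. We claim that for all $x,y\in[n]$,
$$|h(x)-h(y)|\le c|x-y|+\frac{2q}s,\qquad\text{where }q=D(x)+D(y). \tag{6}$$
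This is trivial if $q\ge s$. Otherwise we compare with a third point, as in [3, Claim 4.6]. Since $q<s\le n-1$, at least $q+1$ points of $[n]$ are within distance $q$ of $x$. At most $q$ of them form a violated pair with $x$ or with $y$, so some $z$ among them does neither. Then
$$|h(x)-h(y)|\le c|x-z|+c|z-y|\le c|x-y|+2cq,$$
and (6) follows because $c\le1/s$.

Following McShane [14], define
$$g(x)=\min_{y\in[n]}\Big(h(y)+\frac{2D(y)}s+c|x-y|\Big).$$
As a minimum of $c$-Lipschitz functions, $g$ lies in $K$. The choice $y=x$ gives $g(x)\le h(x)+2D(x)/s$, and (6) gives $g(x)\ge h(x)-2D(x)/s$. Since $\sum_xD(x)=2W(h)$, we obtain $\|h-g\|_1\le4W(h)/s$.

Finally, $\pi g=g$, so Lemma 3.1(b) yields
$$\|h-\pi h\|_1\le\|h-g\|_1+\|\pi g-\pi h\|_1\le8W(h)/s.\qquad\square$$

*Proof of Theorem 1.3.* The tester is nonadaptive, runs in time $O(d/\varepsilon)$ and never rejects a $c$-Lipschitz function. If $f$ is $\varepsilon$-far from $\mathcal Lip$, then Lemmas 3.2 and 3.3 give $\varepsilon n^d\le8W(f)/s$. Each trial therefore rejects with probability $W(f)/(dn^ds)\ge\varepsilon/(8d)$, and $f$ is accepted with probability at most $e^{-9/8}<1/3$. □

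## 4 Open Problems

- (Number of scales) For $d=2$, the factor $\log\frac1\varepsilon$ is necessary for nonadaptive one-sided testers [3, Theorem 2.14]. For large $n$, is $\frac d\varepsilon\log\frac d\varepsilon$ the right order for all $d$ and all small $\varepsilon$, among testers that compare independent axis-parallel pairs?
- (Tolerant testing) Our lemmas bound the distance from above only, and we have not treated the distance approximation results of [3]. Can a count as direct as Lemma 2.2 give useful two-sided estimates on hypergrids?
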